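# Counting the Degrees of Freedom of Multi-way Factorization Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many degrees of freedom a multi-way factorization machine of rank $K$ has once its hypergraph of interactions is selected. Counting parameters gives an upper bound. This bound fails on grids, in which one list of sub-interactions is fully crossed with another. We show that a substantial loss requires a long grid: if no grid with two rows has more than $t$ columns, the relative error of the count is $O((t/K)\log(2+K/t))$. This holds for any number of variables and any interaction depths, and is optimal up to the logarithm. On every hypergraph the model keeps at least three quarters of the count, and this constant is sharp. We also bound from below the number of interactions in any constraint on the coefficients, and show that for $K\ge2$ only determinants of grids attain the bound. The results extend to secant varieties of arbitrary toric varieties.

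## 1 Introduction

A regression model with many interactions needs some way of sharing information among their coefficients. Factorization Machines (Rendle, 2010) do so by generating the coefficients from a few latent factors. The Multi-way Factorization Machine (MiFM) of Yurochkin, Nguyen and Vasiloglou (2017) applies this device to an arbitrary hypergraph of interactions, which is itself drawn from a prior. A single $D\times K$ matrix then supplies the coefficients of $J$ interactions of unrestricted depths.

It is natural to ask how many of these $J$ coefficients remain free. The answer is the dimension of the model. It says whether the factorization ties the coefficients together at all, and it sets the complexity penalty in the marginal likelihood. It need not be $\min\{J,KD\}$, even after correcting for interactions that crowd onto a few variables. For instance, the pairwise interactions between two groups of variables have a coefficient matrix of rank at most $K$, and $K^2$ parameters are wasted on the choice of a basis.

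Such dimensions have been studied for matrices, for complete tensors and for randomly sampled tensors. MiFM calls for an answer on all hypergraphs. Eliminating one variable at a time, as Yurochkin et al. do in their consistency proof, applies in this generality but can lose a factor equal to the depth.

In this work we compare the dimension with a combinatorial parameter count, uniformly over hypergraphs. Our contributions are the following:

1. The dimension is always at least three quarters of the count.
2. The count is asymptotically exact unless the hypergraph contains a grid whose length is comparable to $K$.
3. We determine the shortest constraints that the factorization can impose.
4. On hypergraphs drawn from the MiFM prior, the dimension is asymptotically $\min\{J,KD\}$.

Section 2 gives the background. Section 3 states the first three results, and Section 4 applies them to the Bayesian model. Section 5 contains examples and Section 6 a discussion. Proofs are in the Supplement.

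## 2 Background and related work

### 2.1 The model

Let $Z$ be a set of $J$ distinct nonempty subsets of $[D]=\{1,\ldots,D\}$. We identify each interaction with its indicator vector $a$ and write $x^a=\prod_i x_i^{a_i}$. With linear terms absorbed into $Z$, the MiFM mean response is

$$
\mathbb E(Y\mid x)=\sum_{a\in Z}\beta_a x^a,\qquad \beta_a=\sum_{k=1}^K v_k^a, \tag{1}
$$

where $v_1,\ldots,v_K$ are the columns of $V\in\mathbb R^{D\times K}$.

**Definition 1.** The number of *degrees of freedom* $d_K(Z)$ is the generic rank of the Jacobian of $V\mapsto(\beta_a)_{a\in Z}$. The number of *constraints* is $c_K(Z)=|Z|-d_K(Z)$. We set $d_0=0$.

Equivalently, $d_K(Z)$ is the largest number of algebraically independent coefficients. The attainable coefficient vectors contain an open subset of $\mathbb R^J$ exactly when $d_K(Z)=J$.

Definition 1 makes sense for any finite $Z\subset\mathbb Z^D\setminus\{0\}$. Lemmas 1–3 and Theorems 1–3 are proved in this generality. When $Z$ lies on an affine hyperplane missing the origin, $d_K(Z)-1$ is the dimension of the $K$-th secant variety of the projective toric variety defined by $Z$.

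### 2.2 Counting parameters

For $B\subseteq Z$, let $r(B)$ be the dimension of the linear span of $B$. Each factor contributes at most $r(B)$ degrees of freedom to the coefficients in $B$. Hence

$$
d_K(Z)\le R_K(Z):=\min_{B\subseteq Z}\big(|Z\setminus B|+K\,r(B)\big). \tag{2}
$$

We call $R_K$ the *parameter count*. By the matroid union theorem (see Oxley, 2011), it is the largest size of a union of $K$ linearly independent subsets of $Z$. It equals $J$ exactly when $K$ is at least the *density*

$$
\rho(Z):=\max_{\emptyset\ne B\subseteq Z}\frac{|B|}{r(B)}.
$$

Mohammadi, Sidman and Theran (2025) prove the analogue of (2) for joins of arbitrary irreducible cones and give toric examples in which it is strict. Our concern is with lower bounds.

### 2.3 Earlier lower bounds

The elimination argument of Yurochkin et al. asks for $K$ to be at least the degeneracy of $Z$, the largest minimum degree of a sub-hypergraph. Bernstein, Blekherman and Sinn (2020) use the same parameter in matrix completion.

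The tropical bound of Draisma (2008) and the packing condition of Cruickshank et al. (2023) require a suitable partition to be found in each instance. Laface, Massarenti and Rischter (2022) give a bound for toric varieties that is strongest when no hyperplane contains a large share of $Z$. For shallow interactions, however, some coordinate hyperplane contains almost all of $Z$. Hamaguchi and Tanigawa (2024) treat uniformly random entries of a tensor.

Building on Ådlandsvik (1987), Taveira Blomenhofer and Casarotti (2023) consider an $r$-dimensional cone invariant under a group that acts irreducibly on $\mathbb C^J$. They show that its $K$-th secant variety fills the space once $K\ge J/r+r$. Theorem 2 below needs no symmetry, and its error term does not involve the dimension $r$.

## 3 Degrees of freedom of MiFM

### 3.1 Constraints and grids

**Definition 2.** A *$K$-circuit* is a minimal set $C\subseteq Z$ whose coefficients satisfy a nonzero polynomial identity at rank $K$.

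**Definition 3.** A *$p\times q$ grid* is a family of $pq$ distinct interactions $P_i\cup Q_j$, for $i\in[p]$ and $j\in[q]$, where every $P_i$ is disjoint from every $Q_j$.

By (1), the coefficients of a grid form a matrix of rank at most $K$. Every $(K+1)\times(K+1)$ grid therefore carries a constraint, namely the vanishing of its determinant.

### 3.2 A bound for all hypergraphs

The gain $d_{k+1}-d_k$ from one more factor is nonincreasing in $k$. Our first lemma says that on the constrained part of $Z$, the gains lie above the chord joining the first gain to the last.

**Lemma 1.** Let $K\ge1$ and $c_K(Z)>0$. Let $S$ be the union of the $K$-circuits of $Z$, and put $g=c_K(Z)-c_{K+1}(Z)$. Then $c_K(S)=c_K(Z)$, $c_{K+1}(S)=c_{K+1}(Z)$, and

$$
c_{K-j}(S)-c_{K-j+1}(S)\ \ge\ \Big(1-\frac jK\Big)g+\frac jK\,r(S)\qquad(0\le j\le K). \tag{3}
$$

**Theorem 1.** For every $Z$ and every $K\ge1$,

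$$
d_K(Z)\ \ge\ \frac{3K-1}{4K-2}\,R_K(Z)\ \ge\ \frac34\,R_K(Z).
$$

More generally, if $n\ge2\rho(Z)$ is an integer and $1\le K\le n-1$, then

$$
c_K(Z)\le J\,\frac{(n-K)(n-K-1)}{n(n-1)}. \tag{4}
$$

The monomial form of (1) is essential. A general $r$-dimensional subspace of $\mathbb C^{Kr}$ has parameter count $Kr$, but sums of $K$ of its points have only $r$ degrees of freedom.

### 3.3 Hypergraphs without long grids

Let $t(Z)$ be the largest number of ordered pairs $(a,b)\in Z^2$ with a common nonzero difference $a-b$. For a hypergraph, this is the largest $t$ such that $Z$ contains a $2\times t$ grid. It counts how many selected interactions can be turned into other selected interactions by one fixed exchange of variables.

Define

$$
\mu_k=\max_{\emptyset\ne B\subseteq Z}\frac{c_k(B)}{r(B)},
$$

so that $\mu_0=\rho(Z)$. If parameter counting were exact on all subsets, each factor would lower $\mu_k$ by one until it reached zero. This is nearly true while $\mu_k$ is large compared with $t(Z)$.

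**Lemma 2.** If $t\ge\max\{1,t(Z)\}$ and $k\ge1$, then

$$
\mu_{k-1}\ge\mu_k+\frac{\mu_k}{\mu_k+t}.
$$

Combining the two lemmas gives our main result. Write $\log_+x=\max\{0,\log x\}$.

**Theorem 2.** Let $t\ge\max\{1,t(Z)\}$ be an integer and let $\rho=\rho(Z)$. Then $d_K(Z)=J$ whenever

$$
K>\rho+t+2(t+1)\log_+\frac{2\rho}{t}. \tag{5}
$$

Moreover, for every $K\ge1$,

$$
d_K(Z)\ \ge\ \Big[1-\frac{t+1}{K}\Big(1+2\log_+\frac{2K}{t}\Big)\Big]R_K(Z). \tag{6}
$$

Thus $d_K=(1-o(1))R_K$ along any sequence of hypergraphs with $K\to\infty$ and $t(Z)=o(K)$. If there is no $2\times2$ grid, the smallest rank that imposes no constraint lies between $\rho$ and $\rho+4\log(2\rho)+2$.

### 3.4 The shortest constraints

Two sets of vectors are *linearly isomorphic* if some bijection between them extends to an isomorphism of their spans. Let $\mathbf e_i,\mathbf f_j$ denote linearly independent vectors.

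**Theorem 3.** Every $K$-circuit $C$ satisfies

$$
|C|\ge\tfrac12(K+1)\big(r(C)+1\big).
$$

Suppose $K\ge2$ and $r(C)\ge2$. Then equality holds if and only if $C$ is linearly isomorphic to one of

$$
\{\mathbf e_i+\mathbf f_j:\ 1\le i,j\le K+1\},\qquad \{\mathbf e_i+\mathbf e_j:\ 1\le i\le j\le K+1\}.
$$

The constraint is then the determinant of a general or of a symmetric matrix, respectively. For hypergraphs and $K\ge2$, equality holds exactly for the $(K+1)\times(K+1)$ grids with $r(C)=2K+1$.

These two families are the toric members of Zak's list of Scorza varieties (Zak, 1993; Chiantini and Ciliberto, 2010). Those classifications concern a different extremal problem and assume smoothness or a related regularity condition. We borrow from them the idea of looking for a quadric.

### 3.5 Categorical variables

In the categorical version of MiFM, an interaction between categories has one coefficient for each combination of their attributes. Take the attributes as variables and the combinations seen in the data as $Z$. The coefficients then have the form (1), so Theorems 1–3 apply. A single interaction between categories gives an arbitrary pattern of observed entries of a low-rank tensor.

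## 4 Consequences for the Bayesian model

**Marginal likelihood.** The use of the Jacobian rank as a complexity penalty goes back to Geiger, Heckerman and Meek (1996). For completeness, we record why it is the right penalty here.

**Proposition 1.** Fix $Z$ and $K$, and give $V$ a prior with a Lebesgue density. Suppose the covariates are i.i.d. with a density of bounded support, and the noise is Gaussian with known variance. For prior-almost every true coefficient vector $\beta^*$, the logarithm of the ratio of the marginal likelihood of $N$ observations to their likelihood at $\beta^*$ is

$$
-\tfrac12\,d_K(Z)\log N+O_P(1).
$$

**Hypergraphs drawn from the prior.** Under the prior FFM$_\alpha(\gamma_1,\gamma_2)$ of Yurochkin et al., the $J$ interactions are independent. Each is built by visiting the variables in a uniformly random order. If $M$ of the first $i-1$ variables have been included, the next is included with probability

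$$
\frac{\alpha M+(1-\alpha)(i-1-M)+\gamma_1}{i-1+\gamma_1+\gamma_2}.
$$

Repetitions and empty interactions do not affect the dimension, and we discard them.

**Theorem 4.** Fix $\alpha\in[0,1]$ and $\gamma_1,\gamma_2,\kappa>0$. Let $D\to\infty$ and $K\to\infty$ with $K\le D^\kappa$, and let $J\ge1$ vary arbitrarily. If $Z\sim\mathrm{FFM}_\alpha(\gamma_1,\gamma_2)$, then

$$
\frac{d_K(Z)}{\min\{J,KD\}}\to1\quad\text{in probability.}
$$

## 5 Examples

Suppose a group of permutations of the variables acts transitively on $Z$. Averaging a basis of $Z$ over the group gives $r(B)\ge|B|\,r(Z)/J$ for all $B$. Hence $\rho=J/r(Z)$ and $R_K=\min\{J,K\,r(Z)\}$.

### 5.1 Sharpness of Theorem 1

Take all pairwise interactions between two groups of $2K-1$ variables. Then $R_K=(2K-1)^2$, while matrices of rank $K$ have $d_K=K(3K-2)$ degrees of freedom. The ratio tends to $3/4$.

If squared variables are allowed, (4) is attained for all $n$ and $K$. The set $\{\mathbf e_i+\mathbf e_j:1\le i\le j\le n-1\}$ has $J=\binom n2$, and $\rho=n/2$ by the edge count in Step 5 of Section A.4. Its coefficients form a symmetric matrix of order $n-1$ and rank at most $K$, so $c_K=\binom{n-K}2$.

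### 5.2 Sharpness of Theorem 2

Let $Z$ be the point–hyperplane incidence graph of a finite projective space of dimension at least two. Let it have $n$ vertices on each side and degree $k$. Two vertices on the same side have $t(Z)=k(k-1)/(n-1)$ common neighbours.

For $K=\lfloor k/2\rfloor$ we have $R_K=K(2n-1)$ and $d_K\le K(2n-K)$. As $k\to\infty$,

$$
1-\frac{d_K}{R_K}\ \ge\ \frac{K-1}{2n-1}\ \sim\ \frac{t(Z)}{8K}.
$$

So the error in (6) has the correct order apart from the logarithm.

### 5.3 Deep interactions with small overlaps

Suppose $|a\cap b|<|a|/2$ for all distinct $a,b\in Z$. If $a-b=a'-b'\ne0$, then $a\cap a'$ contains $a\setminus b$, which forces $a=a'$. Hence $t(Z)\le1$.

For example, let $Z$ consist of the lines of the affine space $\mathbb F_q^n$, with $q\ge3$ and $n\ge2$. Each variable lies in $L=(q^n-1)/(q-1)$ interactions, so the degeneracy is $L$. The rows of the incidence matrix have Gram matrix $(L-1)I+\mathbf 1\mathbf 1^\top$, so $r(Z)=D$ and $\rho=L/q$. By Theorem 2, the constraints disappear already at rank $L/q+O(\log(2L/q))$.

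## 6 Discussion

The degrees of freedom of MiFM are described by a parameter count, with an error of at most one quarter in general and a vanishing error in the absence of long grids. Neither bound depends on the depths.

Several questions remain. We do not know whether the logarithm in Theorem 2 can be removed. Long grids are necessary for a substantial loss but not sufficient, as complete balanced tensors of order three show, and a characterization would be of interest. Finally, our results concern dimension. When $d_K=J$ the attainable coefficients contain an open set, but reaching every real coefficient vector may require a larger rank.

## A Supplementary material

We first express the constraints as a kernel over a field of rational functions. We then prove Theorems 1, 2 and 3, each after the lemma it needs, and finish with the results of Section 4.

### A.1 Setup

Treat the entries of $v_0,v_1,v_2,\ldots$ as indeterminates, and let $\mathbb F$ be the field they generate over $\mathbb C$. The vector $v_0$ serves as an additional factor. Put $\partial_{ik}=v_{ik}\,\partial/\partial v_{ik}$. For $\omega\in\mathbb F^Z$ define

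$$
G_k\omega=\sum_a\omega_av_k^a\,a,\qquad H_k\omega=\sum_a\omega_av_k^a\,aa^\top,\qquad(\theta_i\omega)_a=a_i\omega_a.
$$

Column $i$ of $H_k\omega$ is $G_k\theta_i\omega$. For a finite set of indices $I$, let $W_I=\bigcap_{k\in I}\ker G_k$.

Since $\partial_{ik}\beta_a=a_iv_k^a$, the space $W_{[K]}$ is the left kernel of the Jacobian. This is the dual form of Terracini's lemma. The $K$-circuits are the minimal supports of nonzero elements of $W_{[K]}$, and their union is the support of $W_{[K]}$.

Permuting the $v_k$ gives an automorphism of $\mathbb F$. Therefore

$$
\dim W_I=c_{|I|},\qquad \dim G_0W_I=c_{|I|}-c_{|I|+1}\quad\text{if }0\notin I. \tag{7}
$$

In particular, $c_k-c_{k+1}$ is nonincreasing in $k$. Differentiating the equations satisfied by $\omega\in W_I$ gives, for $k\in I$,

$$
\partial_{ik}\omega\in W_{I\setminus\{k\}},\qquad G_k\partial_{ik}\omega=-G_k\theta_i\omega. \tag{8}
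$$

**Lemma 3.** If all entries of $\omega$ are nonzero and do not involve $v_0$, then $H_0\omega$ has rank $r(Z)$.

*Proof.* The rank is at most $r=r(Z)$. Choose $r$ coordinates on which $Z$ still has rank $r$. By the Cauchy–Binet formula, the corresponding principal minor is

$$
\sum_B\det(B)^2\prod_{a\in B}\omega_av_0^a,
$$

where $B$ runs over the bases in $Z$ and determinants are taken in the chosen coordinates. Choose a real linear functional that takes distinct values on $Z$. By the greedy algorithm, exactly one basis has the largest total value. Its monomial in $v_0$ occurs only once in the sum, so the minor is nonzero. ∎

### A.2 Proof of Theorem 1

*Proof of Lemma 1.* The spaces $W_{[K+1]}\subseteq W_{[K]}$ are supported on $S$, which proves the two equalities. We may now assume $Z=S$. Write $W=W_{[K]}$ and $r=r(S)$. For $k\in[K]$ put

$$
E_k=W+\operatorname{span}_{\mathbb F}\{\partial_{ik}\omega:\ \omega\in W,\ i\in[D]\}.
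$$

By (8), $E_k\subseteq W_{[K]\setminus\{k\}}$. The function

$$
I\longmapsto\dim\Big(G_0W+\sum_{k\in I}G_0E_k\Big),\qquad I\subseteq[K],
$$

is submodular. By symmetry its value depends only on $j=|I|$; call it $g_j$. Thus $g_0,\ldots,g_K$ is a concave sequence. Since $W+\sum_{k\in I}E_k\subseteq W_{[K]\setminus I}$, equation (7) gives

$$
g_0=g,\qquad g_j\le c_{K-j}-c_{K-j+1}. \tag{9}
$$

It remains to show that $g_K=r$. The space $W$ is defined over $\mathbb C(v_1,\ldots,v_K)$ and has full support, so it contains an $\omega$ as in Lemma 3. By (8), every $G_l$ with $l\in[K]$ annihilates $\theta_i\omega+\sum_{k=1}^K\partial_{ik}\omega$. This vector therefore lies in $W$, and

$$
\theta_i\omega\in E_1+\cdots+E_K\qquad(i\in[D]). \tag{10}
$$

Hence $\sum_kG_0E_k$ contains all columns of $H_0\omega$, and $g_K=r$. Concavity and (9) give (3). ∎

*Proof of Theorem 1.* Suppose $c_K>0$. Summing (3) over $j=1,\ldots,K$ gives

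$$
|S|-c_K\ge\frac{K-1}2(c_K-c_{K+1})+\frac{K+1}2\,r(S).
$$

Since $r(S)\ge2|S|/n$, it follows that

$$
(K+1)c_K-(K-1)c_{K+1}\ \le\ 2|S|-(K+1)r(S)\ \le\ \frac{2|S|(n-K-1)}n. \tag{11}
$$

The left side is at least $2c_K>0$, so this cannot happen for $K=n-1$. Thus (4) holds for $K=n-1$.

We proceed by downward induction on $K$. If $c_K=0$ there is nothing to prove. Otherwise (11), the bound $|S|\le J$ and the induction hypothesis give

$$
(K+1)c_K\le\frac{J(n-K-1)}{n(n-1)}\big[2(n-1)+(K-1)(n-K-2)\big].
$$

The bracket equals $(K+1)(n-K)$, which proves (4).

Finally, let $B\subseteq Z$ be a union of $K$ linearly independent sets with $|B|=R_K(Z)$. Then $\rho(B)\le K$. Applying (4) to $B$ with $n=2K$ gives $c_K(B)\le|B|(K-1)/(4K-2)$. The first claim follows from $d_K(Z)\ge d_K(B)$. ∎

### A.3 Proof of Theorem 2

We use the semistability criterion of King (1994, Proposition 3.1), applied to the quiver with two vertices and parallel arrows.

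**King's criterion.** Let $(X_a)$ be a finite tuple of complex $r\times c$ matrices, with $r,c\ge1$. Suppose $\dim\sum_aX_aY\ge(r/c)\dim Y$ for every subspace $Y\subseteq\mathbb C^c$. Then the closure of the orbit of $(X_a)$ under $\mathrm{SL}_r\times\mathrm{SL}_c$ does not contain zero.

The normalization drawn from it below is that of Kempf and Ness (1979), also known as operator scaling (Gurvits, 2004). Bounding a rank by scaling and then comparing traces is the method of Barak et al. (2011). The fourth-moment estimate for sets with few repeated differences is classical; see Rudin (1960), and Harcharras (1999) for matrix coefficients.

*Proof of Lemma 2.* We may assume $\mu_k>0$. Choose $B$ attaining $\mu_k$, and put $r=r(B)$ and $c=c_k(B)=\mu_kr$.

Specialize the entries of $v_1,\ldots,v_k$ to complex numbers that are algebraically independent over $\mathbb Q$. Let $W\subseteq\mathbb C^B$ be the left kernel of the resulting Jacobian. For every $B'\subseteq B$, the vectors of $W$ supported in $B'$ form a space of dimension $c_k(B')$.

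For $a\in B$, define $X_a:W\to\operatorname{span}_{\mathbb C}B$ by $X_a\omega=\omega_aa$. For $z\in(\mathbb C^*)^D$, put $X(z)=\sum_az^aX_a$. The kernel of $X(z)$ is the left kernel of a Jacobian with $k+1$ factors, so it has dimension at least $c_{k+1}(B)$. Therefore

$$
\operatorname{rank}X(z)\le s:=c_k(B)-c_{k+1}(B)\qquad\text{for all }z. \tag{12}
$$

If a subspace $Y\subseteq W$ has support $B'$, then $\sum_aX_aY$ is the span of $B'$. By the choice of $B$,

$$
\dim Y\le c_k(B')\le\frac cr\,r(B').
$$

So King's criterion applies. Fix bases, and replace $(X_a)$ by a tuple of least Frobenius norm in its orbit closure. This tuple is nonzero. It still satisfies (12), which is a closed and invariant condition.

Differentiate the squared norm along $\exp(\lambda A)$, where $A$ is traceless Hermitian and acts on either side. Minimality shows that $\sum_aX_aX_a^*$ and $\sum_aX_a^*X_a$ are scalar matrices. After multiplying the tuple by a constant,

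$$
\sum_aX_aX_a^*=\frac1rI_r,\qquad\sum_aX_a^*X_a=\frac1cI_c.
$$

Now let the coordinates of $z$ be independent and uniform on the unit circle, and write $X=X(z)$. We have

$$
XX^*=\sum_\delta z^\delta F_\delta,\qquad F_\delta=\sum_{a-b=\delta}X_aX_b^*.
$$

Here $F_0=I_r/r$, so $\mathbb E\operatorname{tr}XX^*=1$. Every other $F_\delta$ has at most $t$ terms. Orthogonality of characters and the Cauchy–Schwarz inequality give

$$
\mathbb E\|XX^*\|_F^2=\sum_\delta\|F_\delta\|_F^2\le\frac1r+t\sum_{a,b}\operatorname{tr}(X_a^*X_aX_b^*X_b)=\frac1r+\frac tc.
$$

By (12), $(\operatorname{tr}XX^*)^2\le s\|XX^*\|_F^2$. Taking expectations and using Jensen's inequality yields $1\le s(1/r+t/c)$. That is, $s\ge r\mu_k/(\mu_k+t)$.

The gains are nonincreasing, so $c_{k-1}(B)\ge c_k(B)+s$. Dividing by $r$ proves the lemma. ∎

*Proof of Theorem 2.* Suppose $c_K(Z)>0$. We show that (5) fails. This is clear if $K<t$, so let $K\ge t$.

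Summing (3) over the indices $1,\ldots,j$ gives

$$
\mu_{K-j}\ge\frac{j(j+1)}{2K}\qquad(1\le j\le K).
$$

Taking $j=K$ shows that $K<2\rho$. Taking $j=t$ then gives $\mu_{K-t}\ge t^2/(4\rho)$.

Consider the increasing function $\Phi(\mu)=\mu+(t+1)\log\mu$. For $1\le k\le K$ we have $\mu_k>0$. Lemma 2 and the inequality $\log(1+1/x)\ge1/(x+1)$ give

$$
\Phi(\mu_{k-1})-\Phi(\mu_k)\ge\frac{\mu_k}{\mu_k+t}+\frac{t+1}{\mu_k+t+1}\ge1.
$$

Summing over $k=1,\ldots,K-t$, we obtain

$$
K-t\le\Phi(\rho)-\Phi(\mu_{K-t})\le\rho+(t+1)\log\frac{4\rho^2}{t^2}.
$$

This is the failure of (5).

For (6), put $\Delta=t+2(t+1)\log_+(2K/t)$ and $m=\lceil K-\Delta\rceil-1$. The bracket in (6) equals $1-(\Delta+1)/K$, which is at most $m/K$. We may therefore assume $m\ge1$.

Take $K$ disjoint linearly independent subsets of $Z$, possibly empty, with total size $R_K(Z)$. Let $B$ be the union of the $m$ largest. Then $\rho(B)\le m\le K$, $t(B)\le t$ and $K>m+\Delta$, so $B$ satisfies (5). Hence $d_K(Z)\ge|B|\ge(m/K)R_K(Z)$. ∎

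### A.4 Proof of Theorem 3

Take $Z=C$ and $r=r(C)$, and keep the notation of the proof of Lemma 1. The space $W$ is spanned by one vector $\omega$ of full support, which we choose not to involve $v_0$. Permuting $v_1,\ldots,v_K$ multiplies $\omega$ by an element of $\mathbb F$.

The vector $\ell=G_0\omega$ is nonzero, because its terms carry distinct monomials in $v_0$. So $c_K=1$ and $c_{K+1}=0$. The first inequality in (11) now reads $2|C|\ge(K+1)(r+1)$.

The two listed configurations are $K$-circuits. Indeed, the Zariski closure of their coefficient vectors is the hypersurface of singular matrices, or of singular symmetric matrices, and the determinant involves every entry. They have $r=2K+1$ and $r=K+1$ respectively, and both attain equality. Substituting $v_k=\exp(u_k)$ shows that the functions $d_k$ are invariant under linear isomorphism.

Conversely, suppose that equality holds, with $K,r\ge2$. Then every inequality used in deriving the bound is an equality. Writing $h=(r-1)/K$, we obtain

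$$
g_j=c_{K-j}-c_{K-j+1}=1+jh\qquad(0\le j\le K).
$$

Thus $h$ is a positive integer and $c_{K-1}=h+2$. For $k=1,2$, the spaces

$$
T_k:=G_0E_k=G_0W_{[K]\setminus\{k\}}
$$

have dimension $h+1$. Their sum has dimension $2h+1$, so $T_1\cap T_2=\mathbb F\ell$.

Let $\omega^{(k)}$ be obtained from $\omega$ by exchanging $v_0$ and $v_k$, and put $M_k=H_0\omega^{(k)}$. The matrix $M_k$ is symmetric and does not involve $v_k$. Applying (8) to the derivatives $\partial_{i0}\omega^{(k)}$ gives $\operatorname{im}M_k\subseteq T_k$.

By symmetry, $M_1$, $M_2$ and all $H_k\omega$ with $k\in[K]$ have a common rank $s$. By (8), $G_k$ maps $E_k$ onto $\operatorname{im}H_k\omega$ with kernel $\mathbb F\omega$. Hence $\dim E_k=s+1$, and $h\le s\le h+1$.

Orthogonal complements below refer to the standard bilinear form on $\mathbb F^D$.

**Step 1: $s=h$.** Suppose that $s=h+1$. Then $\operatorname{im}M_k=T_k$ and $\ker M_k=T_k^\perp$. Also $E_2=W_{[K]\setminus\{2\}}$, since both have dimension $h+2$.

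Exchanging $v_0$ and $v_1$, we see that $\omega^{(1)}$ and its derivatives $\partial_{i2}\omega^{(1)}$ span $W_{\{0,3,\ldots,K\}}$. This space contains $\omega^{(2)}$. So $M_2$ is a linear combination of $M_1$ and the matrices $\partial_{i2}M_1$.

If $M_1\xi=0$, then $(\partial_{i2}M_1)\xi=-M_1\partial_{i2}\xi\in T_1$. Hence $M_2$ maps $\ker M_1$ into $T_1\cap T_2=\mathbb F\ell$. The two kernels are distinct and have equal dimension, so some $\xi\in\ker M_1$ satisfies $M_2\xi=\ell$.

Since $\ell\in T_1$, we have $\xi^\top M_2\xi=\xi^\top\ell=0$. As $M_2$ does not involve $v_2$, differentiation gives

$$
0=\partial_{i2}(\xi^\top M_2\xi)=2\,\xi^\top M_2\,\partial_{i2}\xi=2\,\xi^\top\partial_{i2}\ell.
$$

The vectors $\ell$ and $\partial_{i2}\ell$ span $T_2$. Therefore $\xi\in T_2^\perp=\ker M_2$, which contradicts $\ell\ne0$.

**Step 2: the linear relations of $C$.** The space $E_1+\cdots+E_K$ now has dimension at most $1+Kh=r$. By (10) it contains the $r$-dimensional span of the $\theta_i\omega$, so the two spaces coincide.

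Divide coordinatewise by $\omega$. The all-ones vector and the vectors $(\partial_{ik}\omega_a/\omega_a)_a$ then span the same space as the vectors $(a_i)_a$. This has two consequences.

First, for $n\in\mathbb Z^C$, we have $\sum_an_aa=0$ if and only if $\sum_an_a=0$ and $\prod_a\omega_a^{n_a}$ is constant. When $\sum_an_a=0$, this product is symmetric in $v_1,\ldots,v_K$. Thus

$$
\sum_an_aa=0\iff\sum_an_a=0\ \text{ and }\ \prod_a\omega_a^{n_a}\text{ does not involve }v_2. \tag{13}
$$

Second, some $\eta\in\mathbb F^D$ satisfies $a^\top\eta=1$ for all $a\in C$. Then $M_k\eta=G_0\omega^{(k)}=0$, whereas $\ell^\top\eta=\sum_a\omega_av_0^a\ne0$. Therefore

$$
\operatorname{im}M_1\cap\operatorname{im}M_2\subseteq\mathbb F\ell\cap\eta^\perp=0. \tag{14}
$$

**Step 3: a quadric.** Let $\Bbbk$ be the algebraic closure of $\mathbb C(v_0,v_3,\ldots,v_K)$. Let $L\subseteq\Bbbk^C$ be the common kernel of $G_0,G_3,\ldots,G_K$, which has dimension $h+2$.

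As a function of $v_2$, the vector $\omega^{(1)}$ defines a rational map to $\mathbb P(L)$. The closure $Y$ of its image is irreducible of dimension $\dim E_2-1=h$, so it is a hypersurface. The point $[\omega^{(2)}]$ is the value of the same map at $v_1$.

For every $y\in Y$, the matrix $H_0y$ has rank at most $h$. For a general pair $y,y'\in Y$, the two matrices have rank $h$, and their images meet in zero by (14). If $\lambda\lambda'\ne0$, the kernel of $\lambda H_0y+\lambda'H_0y'$ is therefore the intersection of the two kernels. Since the matrices are symmetric, this combination has rank $2h$. Hence the line through $y$ and $y'$ contains no third point of $Y$.

In particular, $Y$ is not a hyperplane, so the map from pairs of points of $Y$ to lines of $\mathbb P(L)$ is dominant. Both varieties have dimension $2h$, so a general line is spanned by a general pair. A general line meets $Y$ in $\deg Y$ distinct points. We conclude that $Y$ is an irreducible quadric.

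**Step 4: $C$ is a graph.** The coordinate $y_a$ does not vanish identically on $Y$, so it cuts out an effective divisor $\Delta_a$ of degree two. An irreducible quadric is normal. Hence $\sum_an_a\Delta_a=0$ exactly when $\sum_an_a=0$ and $\prod_ay_a^{n_a}$ is constant on $Y$. By (13), the map $a\mapsto\Delta_a$ is a linear isomorphism onto its image.

If $\Delta_a$ were a prime divisor, it would occur in no other $\Delta_b$. Then $a$ would take part in no linear relation of $C$. This is impossible, because $G_1\omega=0$ and $\omega$ has full support. Each $\Delta_a$ is thus a sum of two linear spaces, possibly equal. Equivalently, the quadratic form defining $Y$ has rank at most two on every hyperplane $y_a=0$.

The form has rank at least three, so each of these hyperplanes contains its radical. The coordinates have no common zero on $L$ other than the origin, so the form is nondegenerate. Restriction to a hyperplane lowers the rank by at most two, and therefore $h+2\le4$. Two cases remain.

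- If $h=1$, then $Y$ is a conic and each $\Delta_a$ is a sum of two points. So $C$ is linearly isomorphic to the set of edge vectors $\mathbf e_i+\mathbf e_j$ of a graph, with loops allowed.
- If $h=2$, then $Y$ is a smooth quadric surface and each $\Delta_a$ consists of one line from each ruling. The same conclusion holds, with a bipartite graph.

There are no multiple edges, since the elements of $C$ are distinct.

**Step 5: counting edges.** A connected graph whose edge vectors have rank $p$ either has $p$ vertices, or has $p+1$ vertices and is bipartite. It has at most $p(p+1)/2$ edges in the first case and at most $(p+1)^2/4$ in the second. The second bound never exceeds the first, and is smaller when $p\ge2$. Both bounds are strictly superadditive on the positive integers.

If $h=1$, then $r=K+1$ and $|C|=r(r+1)/2$. The graph must be complete on $K+1$ vertices, with all loops. If $h=2$, then $r=2K+1$ and $|C|=(r+1)^2/4$. The graph must be complete bipartite with $K+1$ vertices on each side.

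Finally, let $C$ be a hypergraph. A circuit has at least two elements, and distinct nonzero binary vectors are not parallel, so $r\ge2$. The symmetric configuration cannot occur, because no binary vector is the midpoint of two others.

In the remaining configuration, the indicator of any variable has the form $p_i+q_j$ on the element $(i,j)$. It takes at most two values, so it depends only on $i$ or only on $j$. Hence $C$ is a grid. Conversely, a $(K+1)\times(K+1)$ grid is a linear image of $\{\mathbf e_i+\mathbf f_j\}$, and is linearly isomorphic to it when its rank is $2K+1$. ∎

### A.5 Proofs for Section 4

*Proof of Proposition 1.* Put $d=d_K(Z)$, and let $\Pi$ be the induced prior on $\beta$. The Zariski closure of the image of (1) is an irreducible variety of dimension $d$. Outside a null set of matrices $V$, the map (1) is a submersion into its smooth real locus. So $\Pi$ has a density with respect to $d$-dimensional volume on that locus.

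By Lebesgue's differentiation theorem, for $\Pi$-almost every $\beta^*$ the ratio $\Pi(\|\beta-\beta^*\|\le\varepsilon)/\varepsilon^d$ has a finite positive limit as $\varepsilon\to0$. Integrating over the radius gives, for each $\lambda>0$,

$$
\int e^{-\lambda N\|\beta-\beta^*\|^2}\,d\Pi(\beta)\asymp N^{-d/2}. \tag{15}
$$

With $\delta=\beta-\beta^*$, the log-likelihood ratio is $\sqrt N\,\zeta_N^\top\delta-\frac N2\delta^\top\Sigma_N\delta$. Here $\zeta_N=O_P(1)$. The matrix $\Sigma_N$ converges to a positive definite limit, because distinct monomials are linearly independent on any set of positive measure.

Hence there are constants $\lambda_1,\lambda_2,\lambda_3>0$ such that, with probability tending to one, the log-likelihood ratio lies between

$$
-\lambda_1N\|\delta\|^2-\lambda_3\|\zeta_N\|^2\qquad\text{and}\qquad-\lambda_2N\|\delta\|^2+\lambda_3\|\zeta_N\|^2
$$

for all $\delta$. The claim follows from (15). ∎

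*Proof of Theorem 4.* Clearly $d_K\le\min\{J,KD\}$. By discarding draws, we may assume $J\le KD\le D^{\kappa+1}$.

Given its depth $M$, an interaction is a uniformly random $M$-subset of $[D]$. At step $i$, the conditional probabilities of inclusion and of exclusion are both at least $\min\{\gamma_1,\gamma_2\}/(i-1+\gamma_1+\gamma_2)$. These numbers have a divergent sum. So $M$ and $D-M$ tend to infinity in probability.

Fix an integer $L>4(\kappa+1)$, and call a draw *good* if $L\le M\le D-L$. All but $o_P(J)$ draws are good. Any particular good vector has probability at most $1/\binom DL$.

Suppose binary vectors satisfy $a-b=a'-b'\ne0$ and $a\ne a'$. Then $a\ne b'$, since otherwise $a$ would be the midpoint of $b$ and $a'$. So $a$ differs from the other three vectors and is determined by them. By a union bound, with probability at least $1-(J^2+J^4)/\binom DL\to1$, the good draws are distinct and form a set $Z'$ with $t(Z')\le1$. On this event, Theorem 2 gives

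$$
d_K(Z)\ge(1-o(1))\,R_K(Z').
$$

It remains to bound $R_K(Z')$. Fix $\varepsilon\in(0,1)$ and put $n=\lceil\varepsilon D\rceil$. Split the draws into $K$ blocks of size at most $D$. Keep the first $D-n$ draws of each block, or all of them if there are fewer. At least $(1-n/D)J$ draws are kept.

Consider a kept draw, and condition on the earlier draws in its block. Their span $U$ has dimension less than $D-n$. So there is a set $T$ of $n$ coordinates such that a vector of $U$ is determined by its entries outside $T$.

Given those entries and the depth, the entries of the new draw in $T$ are uniformly arranged. There are at least $n$ arrangements unless these entries are all equal. The probability that the draw lies in $U$ is therefore at most

$$
\frac1n+\mathbb E(1-\varepsilon)^M+\mathbb E(1-\varepsilon)^{D-M}=o(1).
$$

In each block, the good kept draws that avoid the span of their predecessors are linearly independent. By Markov's inequality, $R_K(Z')\ge(1-\varepsilon-o_P(1))J$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

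## References

Ådlandsvik, B. Joins and higher secant varieties. *Mathematica Scandinavica*, 61, 1987.

Barak, B., Dvir, Z., Wigderson, A., and Yehudayoff, A. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. In *STOC*, 2011.

Bernstein, D. I., Blekherman, G., and Sinn, R. Typical and generic ranks in matrix completion. *Linear Algebra and its Applications*, 585, 2020. arXiv:1802.09513.

Chiantini, L. and Ciliberto, C. On the dimension of secant varieties. *Journal of the European Mathematical Society*, 12, 2010. arXiv:0812.1904.

Cruickshank, J., Mohammadi, F., Nixon, A., and Tanigawa, S. Identifiability of points and rigidity of hypergraphs under algebraic constraints. arXiv:2305.18990, 2023.

Draisma, J. A tropical approach to secant dimensions. *Journal of Pure and Applied Algebra*, 212, 2008. arXiv:math/0605345.

Geiger, D., Heckerman, D., and Meek, C. Asymptotic model selection for directed networks with hidden variables. In *UAI*, 1996.

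Gurvits, L. Classical complexity and quantum entanglement. *Journal of Computer and System Sciences*, 69, 2004.

Hamaguchi, H. and Tanigawa, S. Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504, 2024.

Harcharras, A. Fourier analysis, Schur multipliers on $S^p$ and non-commutative $\Lambda(p)$-sets. *Studia Mathematica*, 137, 1999.

Kempf, G. and Ness, L. The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Mathematics 732, 1979.

King, A. D. Moduli of representations of finite dimensional algebras. *Quarterly Journal of Mathematics*, 45, 1994.

Laface, A., Massarenti, A., and Rischter, R. On secant defectiveness and identifiability of Segre–Veronese varieties. *Revista Matemática Iberoamericana*, 38, 2022.

Mohammadi, F., Sidman, J., and Theran, L. Terracini matroids: algebraic matroids of secants and embedded joins. arXiv:2511.03389, 2025.

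Oxley, J. *Matroid Theory*. Oxford University Press, second edition, 2011.

Rendle, S. Factorization machines. In *ICDM*, 2010.

Rudin, W. Trigonometric series with gaps. *Journal of Mathematics and Mechanics*, 9, 1960.

Taveira Blomenhofer, A. and Casarotti, A. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.

Yurochkin, M., Nguyen, X., and Vasiloglou, N. Multi-way interacting regression via factorization machines. In *NIPS*, 2017. arXiv:1709.09301.

Zak, F. L. *Tangents and Secants of Algebraic Varieties*. American Mathematical Society, 1993.
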